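# When reward and punishment must act together: optimally combined incentive on irregular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution can reward cooperators and fine defectors simultaneously, or use one tool at a time. On regular networks only the sum of the two incentives affects the dynamics, so simultaneous use saves nothing. We ask whether it is ever needed. We study the stochastic prisoner's dilemma with benefit $b$, cost $c$, accumulated payoffs, Fermi imitation at a fixed selection strength, and independent initial strategies. We prove that a constant reward $r$ and fine $f$ per interaction bring every large connected network close to full cooperation in network-independent time if $r\ge c$ and $f>b$. This guarantee fails if $r<c$ or $f<b$. We then compute the exact worst-case optimal cost, allowing all feedback policies, on networks whose neighboring degrees differ by a factor of at most $\kappa$. Here the minimum degree tends to infinity first, and the time horizon afterwards. The optimal protocol has up to three phases: reward, both tools, and punishment. If the initial cooperation level is below $c/b$, using one tool at a time has worst-case normalized cost of order $\kappa^2$, whereas simultaneous use costs at most $(b+c)^2/12$.

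## I. Introduction

Cooperation among self-interested agents often depends on an institution that rewards cooperators or punishes defectors. Both measures are costly, and much work has examined how to use them economically. Chen *et al.* showed that in a well-mixed population the institution should reward first and then switch to punishment [2]. Duong *et al.* analyzed the cost of such switching in finite populations [3]. Wang *et al.* derived optimal protocols for each tool on regular networks [4].

Real institutions, however, often apply both tools at once. Wang, Cao and Chen modeled this by splitting an incentive $u$ into a reward $pu$ and a fine $(1-p)u$ [1]. For complete graphs, and for regular networks under weak selection and pair approximation, they found the optimal level $u=2c$ and the best preference $p$. They also observed that $p$ does not enter their dynamics. It follows that a fixed mixture can never beat switching to the currently cheaper tool. This leaves a basic question about their model: *is there any reason to reward and punish at the same time, and how much can it save?*

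Related studies do not answer this question. Payoff-observation errors make $p$ enter the weak-selection dynamics, but the two tools still act through one linear combination [5]. Aurachman and Punzo treated general networks, with reward and punishment merged into one control per node [6]. Riehl *et al.* gave an algorithm for the least uniform reward on a given network under deterministic imitation [7]. Incentives on scale-free networks were studied by simulation in [8], [9].

In this paper we answer the question for the underlying Markov process, without pair approximation. We build on the observation of Masuda [10] and Tomassini *et al.* [11] that shifting the payoff matrix by a constant changes the dynamics when payoffs are accumulated over unequal degrees. Our main contributions, all for fixed selection strength and independent initial strategies, are the following.

- We determine, apart from one boundary half-line, which constant incentives establish cooperation uniformly on all large networks. The reward must cover the cost and the fine must cover the benefit. Neither tool alone suffices at any level, and neither does any split of $u=2c$.
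- For large minimum degree, we obtain the exact worst-case optimal cost for each bound $\kappa$ on the ratio of neighboring degrees.
- In the same limit, we give a necessary and sufficient condition for simultaneous use to beat switching, and show that the saving can be unbounded.
- For large minimum degree and unrestricted degree ratios, we characterize the best fixed preference. It tends to $\sqrt c/(\sqrt b+\sqrt c)$ when the population is steered from cooperation level $\delta$ to $1-\delta$ and $\delta\to0$.

Section II formulates the problem, and Section III gives the threshold and the optimal protocol. Section IV compares the incentive schemes, Section V evaluates an example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem formulation

### A. Prisoner's dilemma game with the combined incentive

Agents occupy the nodes of a connected simple graph $\mathcal G$ with $n\ge2$ nodes. Agent $i$ has degree $k_i$ and is a cooperator ($s_i=1$) or a defector ($s_i=0$). The local, global and degree-weighted cooperation levels are
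$$y_i=\frac1{k_i}\sum_{j\sim i}s_j,\qquad x=\frac1n\sum_i s_i,\qquad X=\frac{\sum_i k_is_i}{\sum_i k_i}.$$

In each interaction, a cooperator pays $c$ to give its partner $b$, and receives a reward $r=pu$. A defector pays a fine $f=(1-p)u$. As in [1], payoffs are accumulated. Thus $\Pi_i=k_i\pi_C(y_i)$ for a cooperator and $\Pi_i=k_i\pi_D(y_i)$ for a defector, where
$$\pi_C(y)=by-c+r,\qquad \pi_D(y)=by-f.\tag{1}$$

We compare three schemes, each described by its set of allowed pairs $(r,f)$:

- the *fixed-preference* scheme of [1], $\mathcal U_p=\{(pu,(1-p)u):u\ge0\}$ with $p\in[0,1]$;
- the *alternating* scheme $\mathcal U_A=\mathcal U_0\cup\mathcal U_1$;
- the *free* scheme $\mathcal U_F=[0,\infty)^2$.

### B. Evolutionary dynamics

At rate one, each agent $i$ chooses a uniformly random neighbor $j$ and copies it with the Fermi probability $[1+e^{-\omega(\Pi_j-\Pi_i)}]^{-1}$.

**Assumption 1.** The parameters $b>c>0$ and $\omega>0$ are fixed. Initially the agents cooperate independently with probability $x_0\in(0,1)$.

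Call an edge *mixed* if it joins a cooperator and a defector. If their payoffs are $\Pi_C$ and $\Pi_D$, put $W_{ij}=W_{ji}=[1+e^{-\omega(\Pi_C-\Pi_D)}]^{-1}$. The generator $\mathcal L$ of the process satisfies
$$\mathcal Ls_i=(1-s_i)y_i-\frac1{k_i}\sum_{j\sim i}|s_i-s_j|(1-W_{ij}),\tag{2}$$
or equivalently
$$\mathcal Ls_i=\frac{y_i-s_i}2+\frac1{k_i}\sum_{j\sim i}|s_i-s_j|\Big(W_{ij}-\frac12\Big).\tag{3}$$

### C. Optimal control problem

A *policy* in a scheme $\mathcal U$ consists of a predictable process $(r(t),f(t))\in\mathcal U$ and a stopping time $t_f$. It may use the whole network and the whole history. Fix a target $1-\delta\in(x_0,1)$. For a tolerance $\eta>0$, let $J_\eta(\mathcal G,\mathcal U)$ be the infimum of
$$J=\frac12\,\mathbb E\int_0^{t_f}\big[Xr+(1-X)f\big]^2dt\tag{4}$$
over policies with $t_f\le1/\eta$ and $\mathbb E[1-\delta-x(t_f)]^+\le\eta$, where $\inf\emptyset=\infty$. This is the index of [1], based on the squared total expenditure, divided by $(\sum_ik_i)^2$.

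For $\kappa\in[1,\infty]$, let $\mathcal N(d,\kappa)$ be the class of networks with minimum degree at least $d$ and $k_i\le\kappa k_j$ for all neighbors $i,j$. The *worst-case optimal cost* is
$$J^*_\kappa(\mathcal U)=\lim_{\eta\to0}\ \lim_{d\to\infty}\ \sup_{\mathcal G\in\mathcal N(d,\kappa)}J_\eta(\mathcal G,\mathcal U).\tag{5}$$
Both limits exist in $[0,\infty]$ by monotonicity.

**Remark 1.** The terminal time becomes free only after the limit $d\to\infty$, so the institution cannot wait for finite-size fluctuations. Since $\omega d\to\infty$, this regime complements the weak-selection regime of [1].

## III. Optimally combined incentive protocol

### A. Condition for the prevalence of cooperation on every network

We first consider constant incentives, with no restriction on degrees. Call a pair $(r,f)$ *universal* if, for every $x_0\in(0,1)$,
$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \max_{\mathcal G\text{ with }n\text{ nodes}}\mathbb E[1-x(t)]=0.$$
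Kreindler and Young obtained network-independent guarantees of this type for coordination games with noisy best responses [12]. Here there is no mutation, so cooperation can spread only by contact.

**Theorem 1.** *The following statements hold.*

*(1) If $r\ge c$ and $f>b$, then $(r,f)$ is universal. More precisely, let $a=\min\{1,\omega(f-b)\}$. There is an absolute constant $C$ such that, for every network, node $i$, time $t>0$ and integer $1\le N\le n$,*
$$\mathbb P(s_i(t)=0)\le e^{-x_0a^2N/30}+C\sqrt{N^3/(at)}.\tag{6}$$

*(2) If $r<c$ or $f<b$, then $(r,f)$ is not universal.*

**Proof:** See Appendix A for (1) and Appendix C for (2). ∎

Thus a surplus of one tool cannot make up for a shortage of the other. For a preference $p\in(0,1)$, the threshold level is $\max\{c/p,\,b/(1-p)\}$. Its minimum is $b+c>2c$, attained at $p=c/(b+c)$.

### B. Protocol with minimal cost

Put $\varrho=1/\kappa\in[0,1]$ and define the *margin*
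$$m(x,r,f)=\min\{\pi_C(x)-\varrho\pi_D(x),\ \varrho\pi_C(x)-\pi_D(x)\}.$$
A positive margin means that, at local cooperation level $x$, a cooperator outearns a neighboring defector for every allowed degree ratio. For $0<x<1$, define
$$h(x)=\inf\{xr+(1-x)f:\ (r,f)\in\mathcal U,\ m(x,r,f)\ge0\}.\tag{7}$$

An *expanding sequence* is a sequence of bipartite networks with all degrees equal to $d$ on one side and to $d'\in[d,\kappa d]$ on the other, such that $d\to\infty$, $d/d'\to\varrho$ and $\lambda\to0$. Here $\lambda$ is the second largest eigenvalue of the random-walk matrix. Complete bipartite graphs have $\lambda=0$. They give examples with $d'=\lfloor\kappa d\rfloor$, or with $d'=d^2$ if $\kappa=\infty$.

**Theorem 2.** *Let $\mathcal U$ be $\mathcal U_p$, $\mathcal U_A$ or $\mathcal U_F$. If $\kappa=\infty$, assume $x_0\ne c/b$. Then*
$$J^*_\kappa(\mathcal U)=\int_{x_0}^{1-\delta}\frac{h(x)^2}{2x(1-x)}\,dx.\tag{8}$$
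*Every expanding sequence attains the worst case, in the sense that $\lim_{\eta\to0}\liminf J_\eta(\mathcal G,\mathcal U)$ equals (8).*

*When (8) is finite, it is approached by open-loop protocols that depend on the network only through $\kappa$. They apply a slightly increased minimizer of (7) at $x=\xi(t)$ until time $T^*$, where*
$$\xi(t)=\frac{x_0}{x_0+(1-x_0)e^{-t}},\qquad T^*=\ln\frac{(1-x_0)(1-\delta)}{x_0\delta}.$$

**Proof:** See Appendices B and C. ∎

The two entries of the margin come from the two kinds of mixed edges, according to whether the cooperator or the defector has the larger degree. On an expanding sequence these kinds remain almost equally frequent under every policy. Cooperation therefore makes no net progress if defectors win on either kind.

## IV. Comparison among incentive schemes

Throughout this section we assume $x_0\neq c/b$ whenever $\kappa=\infty$. For finite $\kappa$, the condition $m\ge0$ reads
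$$r+\kappa f\ge c+(\kappa-1)bx,\qquad \kappa r+f\ge\kappa c-(\kappa-1)bx.\tag{9}$$
For $\kappa=\infty$, it reads $f\ge bx$ and $r\ge c-bx$.

### A. Regular networks

We start by recording the switching principle of [2] in our setting.

**Lemma 1.** *If $\mathcal G$ is regular, then $J_\eta(\mathcal G,\mathcal U_A)=J_\eta(\mathcal G,\mathcal U_F)$.*

**Proof:** By (1), the transition rates depend on the incentives only through $r+f$. Moreover, $Xr+(1-X)f\ge(r+f)\min\{X,1-X\}$. Moving the whole incentive to the cheaper tool preserves the dynamics and does not increase the cost. ∎

### B. Simultaneous versus alternating use

Define
$$x_L=\frac1{\kappa+1},\qquad x_H=\max\Big\{x_L,\ \min\Big\{\frac cb,\frac\kappa{\kappa+1}\Big\}\Big\},$$
with $x_L=0$ and $x_H=c/b$ when $\kappa=\infty$.

**Theorem 3.** *The following statements hold.*

*(1) In the free scheme, (7) is minimized by*
$$(r^*,f^*)=\begin{cases}\big(c+(\kappa-1)bx,\ 0\big),&x\le x_L,\\[2pt] (c-bx,\ bx),&x_L<x\le x_H,\\[2pt] \big(0,\ bx+\max\{\kappa(c-bx),(c-bx)/\kappa\}\big),&x>x_H.\end{cases}\tag{10}$$
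*For $\kappa=\infty$, the last pair is $(0,bx)$.*

*(2) $J^*_\kappa(\mathcal U_F)<J^*_\kappa(\mathcal U_A)$ if and only if the intervals $(x_0,1-\delta)$ and $(x_L,x_H)$ intersect.*

*(3) $J^*_\kappa(\mathcal U_F)\le(b+c)^2/12$ for every $\kappa$, whereas*
$$\lim_{\kappa\to\infty}\frac{J^*_\kappa(\mathcal U_A)}{\kappa^2}=\int_{x_0}^{1-\delta}\frac{\min\{bx^2,(1-x)(c-bx)^+\}^2}{2x(1-x)}\,dx.$$
*This limit is positive exactly when $x_0<c/b$. In that case $J^*_\infty(\mathcal U_A)=\infty$.*

**Proof:** For $\kappa=\infty$, statement (1) is immediate. For finite $\kappa$, the pairs in (10) are nonnegative and satisfy (9). Write $g=xr+(1-x)f$.

- If $x\le x_L$, then $g\ge x(r+\kappa f)$.
- If $x_L<x\le x_H$, then $g$ is a nonnegative combination of the two left sides in (9).
- If $x>x_H$ and $x\ge c/b$, then $g\ge(1-x)(r+\kappa f)/\kappa$.
- If $x_H<x<c/b$, then $x>\kappa/(\kappa+1)$, so $g\ge(1-x)(\kappa r+f)$.

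In each case (9) gives a lower bound on $g$ that the stated pair attains. This proves (1).

For $x_L<x<x_H$, both coefficients of the combination are positive. Hence the minimizer is unique, as it also is for $\kappa=\infty$, and it lies outside the closed set $\mathcal U_A$. The function $h$ is therefore strictly larger for $\mathcal U_A$ on this interval. Outside $[x_L,x_H]$, the pair (10) belongs to $\mathcal U_A$. Statement (2) now follows from (8).

The pair $((c-bx)^+,bx)$ is feasible for every $\kappa$, and $(c-bx)^+\le c(1-x)$. Thus $h\le(b+c)x(1-x)$ in the free scheme, which gives the first bound in (3). In the alternating scheme, (9) gives
$$h(x)=\min\Big\{x[c+(\kappa-1)bx],\ (1-x)\big[bx+\max\{\kappa(c-bx),(c-bx)/\kappa\}\big]\Big\}.$$
Divide by $\kappa$ and apply dominated convergence in (8). Finally, for $\kappa=\infty$ and $x<c/b$, no pair in $\mathcal U_A$ is feasible. ∎

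When $x_L<x_H$, the rule "first carrot, then stick" thus acquires a middle phase. During this phase the reward covers a cooperator's net loss and the fine removes a defector's gain. An arbitrarily small addition then gives the two payoffs opposite signs, which no difference in degree can reverse.

### C. Optimal fixed preference

If $\kappa<\infty$ or $0<p<1$, the minimizer of (7) in $\mathcal U_p$ has level
$$u^*(x)=\max\Big\{\frac{\varrho c+(1-\varrho)bx}{\varrho p+1-p},\ \frac{c-(1-\varrho)bx}{p+\varrho(1-p)}\Big\}.\tag{11}$$
For $\kappa=1$ this equals $c$. The cost (8) is then a constant multiple of the cost in [1], so it has the same optimal preference. At the other extreme, the optimal preference depends on $b/c$.

**Theorem 4.** *Let $\kappa=\infty$. Then $J^*_\infty(\mathcal U_1)=\infty$, and the following statements hold.*

*(1) If $x_0>c/b$, then $p=0$ is the unique minimizer of $J^*_\infty(\mathcal U_p)$.*

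*(2) If $x_0<c/b$, then $J^*_\infty(\mathcal U_p)$ is finite exactly for $0<p<1$, and it has a unique minimizer $p^*$.*

*(3) If $x_0=\delta\to0$, then*
$$p^*\to\frac{\sqrt c}{\sqrt b+\sqrt c},\qquad J^*_\infty(\mathcal U_{p^*})\sim bc\ln\frac1\delta.$$

**Proof:** Pure reward never satisfies $f\ge bx$. Pure punishment is feasible exactly for $x\ge c/b$, and then $h=bx(1-x)$. For $0<p<1$, put $e^\theta=p/(1-p)$. By (11),
$$h(x)=\max\big\{(c-bx)^+[x+(1-x)e^{-\theta}],\ bx[1-x+xe^\theta]\big\}.$$
For $x>c/b$ this exceeds $bx(1-x)$, which proves (1).

The square of each nonzero entry is strictly convex in $\theta$, and hence so is (8). If $x_0<c/b$, the integral diverges as $\theta\to\pm\infty$. This proves (2).

For fixed $\theta$, the function $h$ is Lipschitz on $[0,1]$, with $h(0)=ce^{-\theta}$ and $h(1)=be^\theta$. Therefore, as $x_0=\delta\to0$,
$$\frac{J^*_\infty(\mathcal U_p)}{\ln(1/\delta)}\to\frac{c^2e^{-2\theta}+b^2e^{2\theta}}2.$$
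The limit has its unique minimum $bc$ at $e^\theta=\sqrt{c/b}$. By convexity, the convergence is locally uniform and the minimizers and minima converge. ∎

## V. Numerical example

Take $b=2$ and $c=1$, as in [1]. The table lists the exact expenditure rate $h(1/3)$, obtained from (10) and (11).

| $\kappa$ | Pure reward | Pure punishment | $p=1/2$ | Free scheme |
|---|---|---|---|---|
| 1 | 1/3 | 2/3 | 1/2 | 1/3 |
| 2 | 5/9 | 8/9 | 5/9 | 5/9 |
| 4 | 1 | 4/3 | 3/5 | 5/9 |
| 10 | 7/3 | 8/3 | 7/11 | 5/9 |
| $\infty$ | $\infty$ | $\infty$ | 2/3 | 5/9 |

At this cooperation level, simultaneous use becomes strictly better once $\kappa>2$. For $\kappa=10$, it reduces the integrand of (8) by a factor of $17.64$ relative to the better pure tool.

## VI. Discussion and conclusion

We have shown that unequal degrees give a dynamical reason to reward and punish at the same time. On regular networks the two tools are perfect substitutes. On irregular networks they have separate tasks: the reward protects well-connected cooperators, who accumulate losses, and the fine removes the advantage of well-connected defectors.

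The effect relies on accumulated payoffs, since with averaged payoffs the proof of Lemma 1 applies to every network. Formula (8) is a worst-case value at large degree, and a particular irregular network may be cheaper. Our results therefore do not conflict with the 100-node simulations in [1]. We have not decided universality on the half-line $f=b$, $r\ge c$, and Theorem 2 omits the single value $x_0=c/b$ when $\kappa=\infty$.

## Appendix

### A. Proof of Theorem 1(1)

Suppose that a cooperator $i$ is adjacent to a defector $j$. Then $\Pi_i\ge0$ and $\omega\Pi_j\le-ak_j$, so
$$1-W_{ij}\le\frac1{2+ak_j},\qquad W_{ij}\ge\frac{1+a}{2+a}\ge\frac12+\frac a6.\tag{12}$$
We first show that a given large set is unlikely to consist entirely of defectors.

**Lemma 2.** *For every set $B$ of nodes and every $t\ge0$,*
$$\mathbb P(s_i(t)=0\text{ for all }i\in B)\le e^{-x_0a^2|B|/30}.$$

**Proof:** Put $\nu_i=4/(4+ak_i)$, so that $\nu_i\le1$ and $4/5\le k_i\nu_i\le4/a$. Let $z$ solve
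$$\dot z_i=\frac1{2k_i}\sum_{j\sim i}\nu_j(z_j-z_i),\qquad z(0)=\mathbf 1_B,$$
and set $w_i=a^2k_i\nu_iz_i/20$. The maximum principle gives $0\le z_i\le1$, and hence $0\le w_i\le a/5$. Moreover,
$$\dot w_i=\frac12\sum_{j\sim i}\Big(\frac{\nu_iw_j}{k_j}-\frac{\nu_jw_i}{k_i}\Big).$$
The summand is antisymmetric in $i$ and $j$. Thus $\sum_iw_i$ is constant, and it is at least $a^2|B|/25$.

For $0\le v\le t$, let $F_v=\exp[-\sum_iw_i(t-v)s_i(v)]$. By antisymmetry, edges between two cooperators contribute nothing to $\partial_vF$. Hence
$$\frac{(\partial_v+\mathcal L)F}{F}=\sum_{\substack{i\sim j\\ s_i=1,\ s_j=0}}\left[\frac{\frac12\nu_iw_j-W_{ij}(1-e^{-w_j})}{k_j}+\frac{(1-W_{ij})(e^{w_i}-1)-\frac12\nu_jw_i}{k_i}\right].$$
Both numerators are nonpositive. Indeed, (12) and $a\le1$ give
$$W_{ij}(1-e^{-w_j})\ge\frac{1+a}{2+a}\Big(1-\frac a{10}\Big)w_j\ge\frac{w_j}2,$$
$$(1-W_{ij})(e^{w_i}-1)\le\frac{1+a/5}{2+ak_j}\,w_i\le\frac{2w_i}{4+ak_j}=\frac{\nu_jw_i}2.$$
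So $F$ is a supermartingale. Since $F_t=1$ on the event in question, the probability of that event is at most
$$\mathbb EF_0=\prod_i\big[1-x_0(1-e^{-w_i(t)})\big]\le\exp\Big(-\frac9{10}x_0\sum_iw_i\Big)\le e^{-x_0a^2|B|/30}.\qquad∎$$

Next we show that mixed edges are rare on average over time. Let $P$ be the random-walk matrix and $H_t=e^{t(P-I)/2}$. Define
$$q_i(t)=\mathbb P(s_i(t)=0),\qquad \chi_i(t)=\frac1{k_i}\sum_{j\sim i}\mathbb P(s_i(t)\ne s_j(t)).$$
By (3) and (12), $\dot q\le\frac12(P-I)q-\frac a6\chi$ componentwise. Therefore $\frac d{dv}H_{t+l-v}q(v)\le-\frac a6H_{t+l-v}\chi(v)$ for $l\ge0$ and $0\le v\le t$. Integrating gives
$$q(t)\le H_{t-v}q(v),\qquad \int_0^tH_{t+l-v}\chi(v)\,dv\le\frac6a.\tag{13}$$

We now use a theorem of Barnes and Feige [13]. There is an absolute constant $C_0$ such that, on any connected simple graph with at least $N$ nodes and from any starting node, simple random walk visits $N$ distinct nodes in at most $C_0N^3$ expected steps.

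Freeze the configuration $s(v)$, and run an independent walk from $i$, with jump rate $1/2$, for a time $\tau$. If $i$ is a defector, at least one of the following occurs:

- the walk visits fewer than $N$ nodes;
- its first $N$ distinct nodes are all defectors;
- it crosses a mixed edge.

We bound these events by Markov's inequality, by Lemma 2, and by the expected number of crossings, respectively:
$$q_i(v)\le\frac{2C_0N^3}\tau+e^{-x_0a^2N/30}+\frac12\int_0^\tau(H_l\chi(v))_i\,dl.$$
Apply $H_{t-v}$, average over $v\in[0,t]$, and use (13). This yields
$$q_i(t)\le\frac{2C_0N^3}\tau+e^{-x_0a^2N/30}+\frac{3\tau}{at}.$$
The choice $\tau=\sqrt{aN^3t}$ gives (6). Letting $n$, then $t$, and then $N$ tend to infinity proves universality. ∎

### B. Upper bound in Theorem 2

The following mean-field estimate needs no relation between $n$ and $d$.

**Lemma 3.** *Suppose that a deterministic protocol satisfies $m(\xi(t),r(t),f(t))\ge\varepsilon>0$ on $[0,T^*]$. Then $\mathbb E(x-\xi)^2$ and $\mathbb E(X-\xi)^2$ are $O(1/d)$, uniformly over $t\le T^*$ and $\mathcal G\in\mathcal N(d,\kappa)$.*

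**Proof:** Put $e_i=|y_i-\xi|$. Let a cooperator $i$ be adjacent to a defector $j$, and let $k=\max\{k_i,k_j\}$. The degree condition lets us write
$$(k_i,k_j)=\alpha(1,\varrho)+\beta(\varrho,1),\qquad \alpha,\beta\ge0,\quad\alpha+\beta\ge k.$$
Thus $k_i\pi_C(\xi)-k_j\pi_D(\xi)\ge k\varepsilon$, and so $\Pi_i-\Pi_j\ge k[\varepsilon-b(e_i+e_j)]$. Distinguishing whether $b(e_i+e_j)\le\varepsilon/2$, we obtain
$$1-W_{ij}\le e^{-\omega d\varepsilon/2}+\frac{2b}\varepsilon(e_i+e_j).\tag{14}$$

For a probability vector $\mu$ with all entries at most $1/d$, put $Z_\mu=\sum_i\mu_is_i-\xi$. Let $V(t)=\sup_\mu\mathbb EZ_\mu(t)^2$. Each of $y_i-\xi$, $x-\xi$ and $X-\xi$ has the form $Z_\mu$. For $X$ this follows from $\sum_jk_j\ge\sum_{j\sim i}k_j\ge dk_i$.

By (2) and (14), $\mathcal Ls_i=(1-s_i)\xi+R_i$, where
$$\|R_i\|_{L^2}\le(1+4b/\varepsilon)\sqrt V+e^{-\omega d\varepsilon/2}.$$
Since $\dot\xi=\xi(1-\xi)$, the drift of $Z_\mu$ is $-\xi Z_\mu+\sum_i\mu_iR_i$. The jumps add at most $\sum_i\mu_i^2\le1/d$ to the drift of $Z_\mu^2$. Also $V(0)\le1/(4d)$ by Assumption 1. Hence
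$$V(t)\le\frac1{4d}+\int_0^t\Big[\Big(3+\frac{8b}\varepsilon\Big)V(v)+e^{-\omega d\varepsilon}+\frac1d\Big]dv.$$
Gronwall's inequality completes the proof. ∎

Assume now that the integral in (8) is finite. The algebra of Section IV, which does not use Theorem 2, gives a bounded and piecewise continuous minimizer of (7) on $[x_0,1-\delta]$. Increase its level $u$ by $\varepsilon'>0$. In the free scheme, increase both $r$ and $f$ by $\varepsilon'$ instead.

Both entries of the margin then rise by a fixed positive amount, unless $\kappa=\infty$ and $\mathcal U\in\{\mathcal U_0,\mathcal U_1,\mathcal U_A\}$. In those cases finiteness forces $x_0>c/b$ and the use of punishment. The pair $(0,bx+\varepsilon')$ then has margin at least $\min\{bx_0-c,\varepsilon'\}>0$.

Apply this protocol along $\xi(t)$ and stop at $T^*$, where $\xi=1-\delta$. By Lemma 3, it is admissible for each $\eta\le1/T^*$ and all large $d$. Its cost converges to $\frac12\int_0^{T^*}[\xi r+(1-\xi)f]^2dt$, uniformly over $\mathcal N(d,\kappa)$. Substituting $x=\xi(t)$ and letting $\varepsilon'\to0$ proves the upper bound. ∎

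### C. Lower bound in Theorem 2 and proof of Theorem 1(2)

We use a verification argument, in which $\varphi$ plays the role of the marginal cost of raising cooperation.

**Lemma 4.** *Let $\mathcal U\subset[0,\infty)^2$ be any closed set, and define $h$ by (7). Let $\varphi\ge0$ be a $C^1$ function with compact support in $(x_0,1-\delta)$ such that $2x(1-x)\varphi(x)<h(x)^2$ on $[x_0,1-\delta]$. Fix $T<\infty$. Along any expanding sequence, uniformly over policies in $\mathcal U$ with $t_f\le T$,*
$$J\ge\int\varphi\,dx-\|\varphi\|_\infty\,\mathbb E[1-\delta-x(t_f)]^+-o(1).\tag{15}$$

**Proof:** Let $\mathcal V_1$ and $\mathcal V_2$ be the sides with degrees $d$ and $d'$. Each has at least $d$ nodes. Let $X_1$ and $X_2$ be their cooperation levels, and put $Z=X_1-X_2$. Then $X=(X_1+X_2)/2$ and $|x-X|\le|Z|/2$. Write $\langle\cdot\rangle$ for the average over edges $(i,j)$ with $i\in\mathcal V_1$ and $j\in\mathcal V_2$.

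*Step 1: no policy can separate the two sides.* Averaging (3) over each side gives
$$\mathcal LZ=-Z,\qquad \mathcal LX=\big\langle|s_i-s_j|(W_{ij}-\tfrac12)\big\rangle.\tag{16}$$
Thus $\mathcal LZ^2\le2/d$. Since $\mathbb EZ(0)^2\le1/(2d)$, every stopping time $\tau\le t_f$ satisfies
$$\mathbb EZ(\tau)^2\le(1+2T)/d.\tag{17}$$

*Step 2: the two kinds of mixed edges are almost equally frequent.* Equip each side with its uniform probability measure. Averaging over neighbors maps mean-zero functions on one side to the other side with $L^2$ operator norm at most $\lambda$. Hence, in every configuration, $\langle|y_i-X_2|\rangle\le\lambda/2$ and $\langle|y_j-X_1|\rangle\le\lambda/2$.

Put $e_i=|y_i-X|$ and $\Lambda=\lambda+|Z|$. Then $\langle e_i\rangle\le\Lambda/2$ and $\langle e_j\rangle\le\Lambda/2$. The two kinds of mixed edges have proportions $\langle(1-s_i)y_i\rangle$ and $\langle(1-s_j)y_j\rangle$, and each is within $\Lambda$ of $X(1-X)$. In particular, (16) gives
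$$\mathcal LX\le X(1-X)+\Lambda.\tag{18}$$

*Step 3: cheap incentives make almost no progress.* The set
$$K=\big\{(x,r,f)\in[x_0,1-\delta]\times\mathcal U:\ [xr+(1-x)f]^2\le2x(1-x)\varphi(x)\big\}$$
is compact. By the hypothesis on $\varphi$, the margin is negative on $K$. So $m\le-3\varepsilon$ on $K$ for some $\varepsilon>0$.

Suppose that $(X,r,f)\in K$ and $\pi_C(X)-\varrho\pi_D(X)\le-3\varepsilon$. Since $K$ is bounded and $d/d'\to\varrho$, for large $d$ every mixed edge with its cooperator in $\mathcal V_2$ satisfies
$$\Pi_C-\Pi_D\le d'[-2\varepsilon+b(e_i+e_j)].$$
On these edges, therefore, $W_{ij}\le e^{-\omega d\varepsilon}+b(e_i+e_j)/\varepsilon$. If instead the other entry of the margin is at most $-3\varepsilon$, the same bound holds on the mixed edges with their cooperator in $\mathcal V_1$.

On the remaining mixed edges we use $W_{ij}\le1$. By (16) and Step 2,
$$\mathcal LX\le(1+b/\varepsilon)\Lambda+e^{-\omega d\varepsilon}\qquad\text{whenever }(X,r,f)\in K.\tag{19}$$

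*Step 4: verification.* Let $\Phi(x)=\int_0^x\varphi$. Taylor's formula gives $\mathcal L\Phi(X)\le\varphi(X)\mathcal LX+\|\varphi'\|_\infty/d$. Use (19) on $K$. Off $K$, use (18) together with $\varphi(X)X(1-X)\le\frac12[Xr+(1-X)f]^2$. In both cases,
$$\mathcal L\Phi(X)\le\tfrac12[Xr+(1-X)f]^2+C'(\lambda+|Z|+1/d),$$
where $C'$ depends on neither the network nor the policy. Dynkin's formula and (17) now give
$$J\ge\mathbb E\Phi(X(t_f))-\mathbb E\Phi(X(0))-o(1).$$
We have $\mathbb E\Phi(X(0))\to0$, because $X(0)\to x_0$ in probability. Also $\Phi(X)\ge\int\varphi\,dx-\|\varphi\|_\infty[1-\delta-X]^+$. By (17), replacing $X(t_f)$ with $x(t_f)$ changes the expectation by $o(1)$. This proves (15). ∎

To finish the proof of Theorem 2, note that (15) gives $\liminf J_\eta\ge\int\varphi\,dx-\eta\|\varphi\|_\infty$ along any expanding sequence. Let $\eta\to0$.

Since $\mathcal U$ is closed and $m(x,0,0)<0$, compactness shows that $h$ is positive and lower semicontinuous on $(0,1)$. The supremum of $\int\varphi\,dx$ over the allowed functions $\varphi$ is therefore the integral in (8), whether it is finite or not. Together with Appendix B, this proves Theorem 2. ∎

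Finally, we prove Theorem 1(2). Take $\kappa=\infty$ and $\mathcal U=\{(r,f)\}$. If $r<c$, choose $0<x_0<1-\delta<(c-r)/b$. If $f<b$, choose $f/b<x_0<1-\delta<1$.

In either case $h=\infty$ on $[x_0,1-\delta]$. Lemma 4 therefore applies to $M\varphi$, for a fixed nonzero $\varphi$ and every $M>0$. With $t_f=t$, the cost is at most $t\max\{r,f\}^2/2$. Divide (15) by $M$, let $d\to\infty$, and then let $M\to\infty$. On the complete bipartite graphs with sides of sizes $d$ and $d^2$, we obtain
$$\liminf_{d\to\infty}\mathbb E[1-x(t)]\ge\frac{\int\varphi\,dx}{\|\varphi\|_\infty}>0\qquad\text{for every }t.$$
Hence $(r,f)$ is not universal. ∎
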